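# The Price of Truncation in Agnostic Matrix Phase Retrieval: Randomly Initialized Rank-r Power Iteration Has Sample Threshold d³/r

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectrum truncation power iteration (STPower) estimates a low-rank $d\times d$ matrix observed through an unknown link. It alternates a power step with a truncation to rank $r_0$, and its existing guarantee requires a warm start. We ask how $r_0$ affects the number $n$ of samples needed from a random start, and show that the threshold is $nr_0=d^{3+o(1)}$. If $nr_0\ge d^{3+\delta}$, the unmodified algorithm recovers any target of rank at most $r_0$ in $O(1/\delta)$ steps, without sample splitting or any assumption on the condition number. If $nr_0\le d^{3-\delta}$, its iterates stay uncorrelated with the target for polynomially many steps. Thus a tighter rank constraint makes the search harder: truncating at a bounded true rank costs a factor $d^{1-o(1)}$ more samples than not truncating. For even links, we prove the same lower bound for every adaptive first-order method with low-rank queries, so STPower attains the optimal exponent in this class.**

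***Index Terms*—Agnostic matrix phase retrieval (AMPR), spectrum truncation, random initialization, over-parameterization, query complexity**

## I. Introduction

Agnostic matrix phase retrieval (AMPR) is the problem of recovering $M^*\in\mathbb R^{d_1\times d_2}$ from $n$ independent samples of

$$y=f(\langle M^*,X\rangle,\epsilon),\qquad \operatorname{rank}(M^*)=r^*,\qquad \|M^*\|_F=1. \tag{I.1}$$

The link $f$ is unknown and $\epsilon$ is independent noise. We take $X$ to have independent standard Gaussian entries, with $d_1$ and $d_2$ both of order $d$. Liu, Lu, Zhao and Wang [1] form the second-order link matrix

$$A=\frac1n\sum_{i=1}^n y_i\big(\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top-I\big). \tag{I.2}$$

Their algorithm, STPower, runs the power method on $A$ and truncates each iterate to rank $r_0\ge r^*$. They state a local guarantee with error of order $\sqrt{r_0d\log d/n}$.

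### A. Motivation

The local guarantee favors a small $r_0$. However, the contraction condition of [1, Theorem III.2] requires an initial overlap of order at least $\sqrt{r^*/r_0}\ge d^{-1/2}$, whereas a random matrix has overlap of order $1/d$. The authors of [1] report that Gaussian initialization works in their experiments. For harder instances, they suggest starting with a large $r_0$ and lowering it later. This raises the following question.

*How large must the truncation level be for STPower to find the signal from a random start, and can another method with iterates of the same rank do better?*

We show that the required level is $d^3/n$, up to a factor $d^{o(1)}$. Apart from the constraint $r_0\ge r^*$, it does not depend on the true rank.

### B. Related Work

STPower is a matrix analogue of the truncated power method for sparse vectors [2]. Anchored regression [3] recovers a low-rank matrix from phaseless Gaussian measurements at a nearly optimal sample size, provided that an anchor is supplied. Random initialization has been analyzed for unstructured phase retrieval [4], [5], where there is no rank constraint.

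The closest dynamical results concern tensor PCA. For tensors of order four, and in units of sample size, unfolding succeeds at $d^2$ [6], while randomly initialized tensor power iteration has threshold $d^{3+o(1)}$ [6]–[8]. These exponents are the two endpoints of our law. Over-parameterization is also known to help in tensor PCA. The method of [9] uses a full matrix variable, an identity initialization and fresh samples at each step, and [10] treats the asymmetric model. We are not aware of an earlier matching upper and lower bound as a function of the truncation rank.

Query lower bounds are known for unrestricted matrix-vector products [11], and for Kronecker-structured products under a conditioning assumption [12]. Our oracle is modeled on the general first-order methods of [13]. The tradeoffs of [14] restrict memory. We restrict only the number and rank of the queries.

Our proofs use two standard tools: Gaussian conditioning [15], [16], which also underlies [8], and integration by parts on the orthogonal group (see, e.g., [17]).

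### C. Main Contributions

1) We prove that randomly initialized STPower converges when $nr_0\ge d^{3+\delta}$. This holds for all $r_0\ge r^*$, including $r_0=r^*$, and for every spectrum of $M^*$.

2) We prove a matching lower bound. For even links it covers all adaptive first-order methods, with unlimited computation and memory.

3) We develop a way to analyze the discontinuous truncation map when the data are reused. It combines a strong monotonicity inequality (Lemma A.4) with an overlap bound for arbitrary matrices computed from the history (Lemma A.3).

**TABLE I:** Comparison with related results, omitting factors $d^{o(1)}$.

| Method | Model | Start | Sample size |
|---|---|---|---|
| STPower [1] | AMPR | warm | $r_0d$, sufficient |
| Anchored regression [3] | quadratic link | anchor | $r^*d$, sufficient |
| Tensor power iteration [7], [8] | order-4 tensor PCA | random | $d^3$, threshold |
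| Over-parameterized ascent [9] | order-4 tensor PCA | identity | $d^2$, sufficient |
| STPower (this work) | AMPR | random | $d^3/r_0$, threshold |

### D. Notation

Throughout, $K$ is fixed, $d=d_1\le d_2\le Kd$, and $d\le n\le d^K$. Matrices are identified with their vectorizations. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm.

The operator $\mathcal T_k$ keeps the $k$ largest singular values, and $\|Y\|_{(k)}=\|\mathcal T_k(Y)\|_F$ is a norm. We set $\mathcal T=\mathcal T_{r_0}$ and $\operatorname{dist}(M,M^*)=\min_\pm\|M\pm M^*\|_F$.

Constants $c,C>0$ depend only on $K$, the link and, where it appears, $\delta$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le b\log^Cd$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## II. Models and Algorithms

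### A. The Link Function

**Assumption II.1.** Let $s,\xi$ be independent standard Gaussians and $y=f(s,\epsilon)$. The link is fixed and satisfies:

1. $\lambda:=\mathbb E[y(s^2-1)]>0$.
2. $\mathbb P(|y|>x)\le K\exp(-x^{1/K})$ for all $x>0$.
3. For $\eta\in(0,1)$, the laws of $(s,y)$ and $(\sqrt{1-\eta^2}\,s+\eta\xi,\,y)$ are within $K\eta^{1/K}$ in total variation.

The first condition is the second-order link condition of [1]. The third says that $y$ does not resolve $s$ to infinite precision. We call the link *even* if $(s,y)$ and $(-s,y)$ have the same law.

### B. STPower from a Random Start

> **Algorithm 1** STPower [1] with Gaussian initialization
>
> **Input:** the matrix $A$ and a level $r_0\le d$.
>
> **Initialize:** $M_0$ is a standard Gaussian matrix scaled to unit Frobenius norm.
>
> **Repeat:** $M_{t+1}=\mathcal T_{r_0}(AM_t)/\|\mathcal T_{r_0}(AM_t)\|_F$.

Ties and degenerate cases are resolved by a rotation-invariant random rule. The same $A$ is used at every step.

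### C. First-Order Methods with a Rank Budget

Let $\mathcal XM=(\langle X_i,M\rangle)_{i\le n}$, $\mathcal X^*w=\sum_iw_iX_i$ and $D=\operatorname{diag}(y)$.

**Definition II.2.** A *first-order method with $T$ rounds and rank budget $R$* is given the responses $y$ and a random seed that includes $M_0$. In round $t=0,\dots,T-1$, it submits a matrix $M_t$ and receives $\mathcal XM_t$. It then submits any $w_t\in\mathbb R^n$ and receives $\mathcal X^*w_t$. Finally, it outputs a matrix $\widehat M$ with $\|\widehat M\|_F=1$. Its choices may be any measurable functions of what it has seen, subject to $\sum_{t\ge1}\operatorname{rank}(M_t)\le R$.

Since $nAM=\mathcal X^*D\mathcal XM-(\operatorname{tr}D)M$, STPower is such a method with $R=r_0T$. So are rank-$r_0$ projected and factorized gradient descent on any loss $\sum_i\ell(y_i,\langle X_i,M\rangle)$, when started independently of the data.

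## III. Theoretical Guarantees

Assumption II.1 is in force throughout.

### A. Convergence from a Random Start

**Theorem III.1.** Fix $\delta>0$. Suppose that $r^*\le r_0\le d$ and $nr_0\ge d^{3+\delta}$. Then, w.h.p., Algorithm 1 satisfies

$$\operatorname{dist}(M_t,M^*)\le C\sqrt{r_0d/n}\qquad\text{for all }t\ge 2/\delta+2. \tag{III.1}$$

On the same event, if the level is lowered at any such time to $r\in[r^*,r_0]$, then the error after two further steps is at most $C\sqrt{rd/n}$.

*Proof:* See Appendix E. ∎

The mechanism is as follows. At overlap $a$, the matrix $\sqrt nAM_t$ resembles $\lambda\sqrt n\,aM^*$ plus a standard Gaussian matrix. Truncation retains a fraction of order $r_0/d$ of a weak signal, and the truncated matrix has norm of order $\sqrt{r_0d}$. One step should therefore multiply the overlap by about

$$g=\sqrt{nr_0/d^3}. \tag{III.2}$$

The proof shows that the dependence between $A$ and $M_t$ cannot cancel this gain.

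### B. Lower Bound for First-Order Methods

**Theorem III.2.** Let the link be even. Let $M^*=O_1M^\circ O_2^\top$, where $M^\circ$ is any fixed matrix of unit Frobenius norm and $O_1,O_2$ are independent Haar orthogonal matrices. There is a constant $C_0$ with the following property. If

$$n(R+T^2)\le d^3/\log^{C_0}d, \tag{III.3}$$

then, for every method with $T$ rounds and rank budget $R$, w.h.p.:

1. every $Q\in\operatorname{span}(M_0,\dots,M_{T-1})$ with $\|Q\|_F=1$ satisfies $|\langle Q,M^*\rangle|\lesssim T/d$;
2. $|\langle\widehat M,M^*\rangle|\lesssim T/d+d^{-1/2}$, and this bound tends to zero.

*Proof:* See Appendix C. ∎

### C. Sample Complexity

**Corollary III.3.** Let $M^*$ be fixed, and let the link be even or not. If $n(r_0T+T^2)\le d^3/\log^{C_0}d$, then Algorithm 1 satisfies $\max_{t<T}|\langle M_t,M^*\rangle|\lesssim T/d$ w.h.p. In particular, if $nr_0\le d^{3-\delta}$, then its first $\lfloor d^{\delta/3}\rfloor$ iterates all have overlap $o(1)$ w.h.p.

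*Proof:* See Appendix C. ∎

**Remark III.4.** For any iteration budget $T\to\infty$ with $T=d^{o(1)}$, the sample threshold of STPower is therefore $d^{3+o(1)}/r_0$. For even links, no first-order method with rank-$r_0$ queries and that many rounds has a smaller exponent. With the exact rank $r_0=r^*$, the threshold *decreases* as the rank of the target grows.

## IV. Examples

The links tested in [1] have the form $h(s)+\epsilon$, with $\epsilon\sim\mathcal N(0,1)$ and $h(s)=s^2$, $|s|$ or $s^2+\sin s$. They have $\lambda=2$, $\sqrt{2/\pi}$ and $2$, respectively. The distance in condition 3 is at most $\mathbb E|h(s)-h(\sqrt{1-\eta^2}s+\eta\xi)|=O(\eta)$. Hence all three satisfy Assumption II.1.

Take $r^*=1$ and $n=d^{5/2}$. STPower converges in a bounded number of steps if $r_0\ge d^{0.51}$. Lowering the level to one then gives error $O(d^{-3/4})$. If it uses the true rank from the outset, it stays uncorrelated with $M^*$ for $d^{1/4-o(1)}$ steps.

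At the sample size $n\asymp d\log d$ suggested by the local theory for bounded $r_0$, it stays uncorrelated for $d^{1-o(1)}$ steps.

## V. Concluding Remark

The truncation level has two opposing effects. Refining a good estimate takes about $r_0d$ samples, while finding one takes about $d^3/r_0$. This justifies the decreasing schedule suggested in [1] and determines the level at which it must begin.

The threshold is located up to a factor $d^{o(1)}$, and failure is proved for polynomially many steps, not for all time. The lower bound concerns low-rank queries and does not apply to all polynomial-time algorithms. Very unbalanced shapes and exactly noiseless links such as $y=s^2$ remain open.

## Appendix

Write $m=M^*$. We begin with three reductions.

*Symmetrization.* Multiplying the $X_i$ by independent random signs leaves $A$ unchanged. It produces an even link that still satisfies Assumption II.1. For STPower, we may thus assume that the link is even.

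*Rotation.* The law of the overlaps of STPower is unchanged when $m$ is replaced by $O_1mO_2^\top$. We may thus assume that $m$ is random as in Theorem III.2.

*Smoothing.* Let $\eta=n^{-C}\le1/n$ and $\rho=\sqrt{1-\eta^2}$. Draw $s\sim\mathcal N(0,I_n)$ and $y_i=f(s_i,\epsilon_i)$. Given $(m,s,y)$, draw independent matrices

$$X_i\sim\mathcal N(\rho s_im,\ I-\rho^2m\otimes m).$$

For large $C$, condition 3 shows that the law of $(m,\mathcal X,y)$ is within $nK\eta^{1/K}=o(1)$ of the original law in total variation. We work in this model. Given $y$ and all $|s_i|$, the signs of the $s_i$ are independent and uniform.

### A. Gaussian Conditioning

Consider a method with $T\le d$ rounds. Orthonormalize the $M_t$ into $q_0=M_0,q_1,\dots$ and the $w_t$ into $p_0,p_1,\dots$. If a query lies in the span of the earlier ones, add a new direction and reveal its answer. On the matrix side, generate this direction from a rank-one matrix.

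Let $\Pi_t$ project onto $S_t=\operatorname{span}(q_0,\dots,q_t)$, and let $P_t$ project onto $\operatorname{span}(p_0,\dots,p_t)$. Put

$$\alpha_t=\langle q_t,m\rangle,\quad \alpha^t=(\alpha_0,\dots,\alpha_t),\quad v_t=1-\rho^2|\alpha^t|^2,\quad m_t=\Pi_t^\perp m.$$

At $t=-1$, projections and sums are zero and $v_{-1}=1$.

**Lemma A.1.** There is a sequence $\zeta_0,H_0,\zeta_1,H_1,\dots$ such that

$$\mathcal Xq_t=P_{t-1}^\perp\zeta_t+\sum_{j<t}\langle q_t,H_j\rangle p_j,\qquad \mathcal X^*p_t=\Pi_t^\perp H_t+\sum_{j\le t}\langle p_t,\zeta_j\rangle q_j. \tag{A.1}$$

With $e_t=s-\rho\sum_{j\le t}\alpha_j\zeta_j$ and $\beta_t=\rho\langle p_t,e_t\rangle/v_t$, it satisfies

$$\zeta_t=\frac{\rho\alpha_t}{v_{t-1}}e_{t-1}+\sqrt{\frac{v_t}{v_{t-1}}}\,z_t,\qquad H_t=\beta_tm+G_t. \tag{A.2}$$

Given $(m,s,y)$, the seed and the preceding terms, $z_t\sim\mathcal N(0,I)$ and $G_t\sim\mathcal N(0,I-\rho^2m_t\otimes m_t/v_t)$.

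*Proof:* Let $x\sim\mathcal N(\rho\sigma m,I-\rho^2m\otimes m)$, let $\Pi$ be a projector, and put $v=1-\rho^2\|\Pi m\|_F^2$. Gaussian regression gives

$$\Pi^\perp x\mid\Pi x\ \sim\ \mathcal N\Big(\frac\rho v\big(\sigma-\rho\langle x,\Pi m\rangle\big)\Pi^\perp m,\ \ \Pi^\perp-\frac{\rho^2}v\,\Pi^\perp m\otimes\Pi^\perp m\Big).$$

Each query is determined by earlier answers. Conditioning on the history therefore amounts to fixing $\mathcal X\Pi$ and $P\mathcal X$, where $\Pi$ and $P$ are the current projectors.

As $p$ runs over an orthonormal basis of $\ker P$, the matrices $\mathcal X^*p$ remain independent. Each obeys the display with $\sigma=\langle p,s\rangle$. This gives (A.2) for the components $P_{t-1}^\perp\zeta_t:=P_{t-1}^\perp\mathcal Xq_t$ and $\Pi_t^\perp H_t:=\Pi_t^\perp\mathcal X^*p_t$. Define the complementary components by (A.2), using auxiliary independent Gaussians. Then (A.1) follows from $\langle p_j,\mathcal Xq_l\rangle=\langle\mathcal X^*p_j,q_l\rangle$. ∎

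By (A.1), everything the method computes through round $t$ is a function of

$$\omega_t=(y,\text{seed},\zeta_0,H_0,\dots,\zeta_t,H_t).$$

Suppose that $|\alpha^t|\le1/2$, and let $N=\|[\zeta_0,\dots,\zeta_t]\|$. Then (A.2) gives

$$N\le\|[z_0,\dots,z_t]\|+\tfrac23(|s|+N/2).$$

Taking the lower triangular part of a $T\times T$ matrix increases its norm by at most a factor $2+\log_2T$, by a dyadic decomposition into blocks. Apply this to the matrix $(\langle p_j,\zeta_l\rangle)_{j,l}$. With $\beta^t=(\beta_0,\dots,\beta_t)$, and outside an event of superpolynomially small probability, we obtain

$$N\lesssim\sqrt n,\qquad |\beta^t|\lesssim|P_ts|+\sqrt n\,|\alpha^t|. \tag{A.3}$$

### B. Overlaps of Matrices Computed from the History

**Lemma A.2.** Let $m$ be a fixed $k_1\times k_2$ matrix multiplied on both sides by independent Haar orthogonal matrices, where $d/2\le k_1,k_2\le Kd$. Suppose that $\|m\|_F\le1$ and $\|m\|\le\tau\le1$. Let $\mathbb P_B$ be its law tilted by $e^{\langle B,m\rangle}$, where $\tau\|B\|\le d/16$. For every $Q$ and $x\ge1$, with $\mathbb P_B$-probability at least $1-2Kde^{-x}$,

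$$|\langle Q,m\rangle|\le C\frac{\|Q\|_*\|B\|}{d^2}+C\frac{x\sqrt{\log d}}d\|Q\|_F.$$

*Proof:* We first bound the mean under the weaker condition $\tau\|B\|\le d/8$. For skew-symmetric $\Xi$, Haar invariance gives

$$\mathbb E_B[\partial_\Xi F+F\langle B,\Xi m\rangle]=0,$$

where $\partial_\Xi$ is the derivative along $e^{t\Xi}m$.

Fix unit vectors $u,z$ and an orthonormal basis $(o_j)$ of $\mathbb R^{k_1}$. Take $\Xi=uo_j^\top-o_ju^\top$, with $F=o_j^\top mm^\top u$ or $F=o_j^\top mz$, and sum over $j$. This yields

$$k_1\mathbb E_B|m^\top u|^2=\|m\|_F^2+\mathbb E_B\,u^\top(Bm^\top-mB^\top)mm^\top u,$$

$$(k_1-1)\,\mathbb E_B\,u^\top mz=\mathbb E_B\,u^\top(Bm^\top-mB^\top)mz.$$

Let $\pi=\max(\|\mathbb E_Bmm^\top\|,\|\mathbb E_Bm^\top m\|)$. By Cauchy–Schwarz, the first identity and its transpose give $d\pi/2\le1+2\tau\|B\|\pi$. Hence $\pi\le4/d$. The second identity then gives

$$\|\mathbb E_Bm\|\le\frac{2\|B\|\pi}{k_1-1}\le\frac{32\|B\|}{d^2}.$$

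Let $J$ be a partial isometry of rank $l$, and put $\theta=d/(16\sqrt l)$. Then $\tau\|B+\theta J\|\le d/8$. By convexity of the log-partition function,

$$\log\mathbb E_Be^{\theta\langle J,m\rangle}\le\theta\langle J,\mathbb E_{B+\theta J}m\rangle\le\frac{32\theta l\|B\|}{d^2}+\frac18.$$

Thus $|\langle J,m\rangle|\le32l\|B\|/d^2+16\sqrt l\,(x+1)/d$ with probability at least $1-2e^{-x}$.

Finally, the singular value decomposition gives $Q=\sum_l(\sigma_l-\sigma_{l+1})J_l$, where $J_l$ is a partial isometry of rank $l$. Take a union bound over $l$, and use

$$\sum_ll(\sigma_l-\sigma_{l+1})=\|Q\|_*,\qquad \sum_l\sqrt l\,(\sigma_l-\sigma_{l+1})\le\sum_l\frac{\sigma_l}{\sqrt l}\le C\sqrt{\log d}\,\|Q\|_F.\qquad∎$$

We return to $m=O_1M^\circ O_2^\top$, and write $m_{\le k}=O_1\mathcal T_k(M^\circ)O_2^\top$ and $m_{>k}=m-m_{\le k}$.

**Lemma A.3.** Fix $t<T\le d$ and $0\le k\le d/2$. Consider at most $d^T$ vectors $w$ and matrices $Q$, each a measurable function of $\omega_t$. With probability at least $1-d^{-10}$, the following hold for all of them if $|\alpha^t|\le1/2$.

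(a) $|\langle w,s\rangle|\lesssim|w|\,(\sqrt n\,|\alpha^t|+\sqrt T)$.

(b) If $\sigma_{k+1}(m)|\beta^t|\le\sqrt d/\log^2d$, then

$$|\langle Q,m_{>k}\rangle|\lesssim\|Q\|_*\,|\beta^t|\,d^{-3/2}+\|Q\|_F\,T/d.$$

Part (b) also holds with $H_t$ replaced by $G_t$ in $\omega_t$ and with $\beta^t$ replaced by $\beta^{t-1}$.

*Proof:* For deterministic $\bar\alpha,\bar\beta\in\mathbb R^{t+1}$ with $|\bar\alpha|\le1/2$ and $|\bar\beta|\le n$, define a *reference law* as follows. Keep the law of $(m,s,y,\text{seed})$. Generate (A.2) with $(\bar\alpha,\bar\beta)$ in place of $(\alpha^t,\beta^t)$ and with standard Gaussian $G_j$. Let $F_{\bar\alpha,\bar\beta}$ be the resulting conditional density of the sequence.

The true covariance of $G_j$ has one eigenvalue $\eta^2/v_j\in[\eta^2,1]$, and its other eigenvalues equal one. The true conditional density is therefore at most $\eta^{-T}F_{\alpha^t,\beta^t}$ pointwise. Here $(\alpha^t,\beta^t)$ is a function of $(\omega_t,m,s)$.

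By (A.3), after discarding an event of superpolynomially small probability, we may assume that $\|s\|_\infty\le\log d$, $|\beta^t|\le n$, and $|\zeta_j|,\|H_j\|_F\le n^2$. On this set, $\log F_{\bar\alpha,\bar\beta}$ is $d^C$-Lipschitz in $(\bar\alpha,\bar\beta)$. Round $(\alpha^t,\beta^t)$ to a net of inverse-polynomial mesh and cardinality $d^{CT}$. This changes the density by at most a factor $e$, and changes the asserted bounds negligibly.

It thus suffices to prove the bounds under each reference law, on $\{\|s\|_\infty\le\log d\}$, with failure probability $d^{CT}e^{-x}$. Here $x=C'T\log d$ with $C'$ large.

For (a), condition on $\omega_t$ and all $|s_i|$. Under the reference law, the signs of $s$ are independent and tilted by $e^{\langle h,s\rangle}$. Expanding the Gaussian density of the $\zeta_j$ shows that $|h|\le C|\bar\alpha|N$. The argument for (A.3) gives $N\lesssim\sqrt n$ with probability $1-e^{-x}$. The conditional mean of $s_i$ has absolute value at most $s_i^2|h_i|$. By Hoeffding's inequality, with conditional probability at least $1-2e^{-x}$,

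$$|\langle w,s\rangle|\le|w|\big(\|s\|_\infty^2|h|+\|s\|_\infty\sqrt{2x}\big).$$

For (b), condition on $\omega_t$ and the first $k$ pairs of singular vectors of $m$. On the orthogonal complements of these vectors, $m_{>k}$ has the law $\mathbb P_B$ of Lemma A.2, where $B$ is the compression of $\sum_j\bar\beta_jH_j$. With probability $1-e^{-x}$,

$$\|B\|\le|\bar\beta|^2\sigma_{k+1}(m)+|\bar\beta|\big(C\sqrt d+\sqrt{2x}\big)\le C|\bar\beta|\sqrt{d\log d}.$$

Hence $\sigma_{k+1}(m)\|B\|\le d/16$, and Lemma A.2 applies. A union bound over the vectors and matrices completes the proof. The last assertion follows from the same argument with the final coefficient $\beta_t$ set to zero. ∎

### C. Proofs of Theorem III.2 and Corollary III.3

W.h.p., $\|M_0\|\le C/\sqrt d$ and $1/d\lesssim|\langle M_0,m\rangle|\lesssim1/d$. Put $R'=\min(R+T,d)$. Every unit $Q\in S_t$ can then be written as

$$Q=\chi M_0+Q',\qquad |\chi|,\ \|Q'\|_F\le2,\qquad \operatorname{rank}(Q')\le CR'. \tag{A.4}$$

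Indeed, if $R'\le cd$, any $Q'$ of rank at most $R'$ satisfies $|\langle M_0,Q'\rangle|\le\|Q'\|_F/2$. This bounds both terms of the decomposition given by the queries. If $R'>cd$, take $\chi=0$.

Apply Lemma A.3(a) to a $1/2$-net of the unit sphere in the range of $P_t$. Together with (A.3), this shows that if $|\alpha^t|\le1/2$, then

$$|P_ts|+|\beta^t|\le L\big(\sqrt n\,|\alpha^t|+\sqrt T\big), \tag{A.5}$$

where $L$ is a fixed power of $\log d$.

The space $S_{t+1}$ is a function of $\omega_t$. Apply Lemma A.3(b), with $k=0$, to the parts $Q'$ of a $1/2$-net of its unit sphere. If also $|\beta^t|\le\sqrt d/\log^2d$, then after enlarging $L$,

$$|\alpha^{t+1}|\le L\Big(\sqrt{nR'/d^3}\,|\alpha^t|+T/d\Big). \tag{A.6}$$

Here we used $\sqrt{R'T}\,d^{-3/2}\le T/d$. These implications hold for all $t$ simultaneously, w.h.p.

We claim that $|\alpha^t|\le2LT/d$ for all $t<T$. This holds at $t=0$. Suppose it holds at $t$. For large $C_0$, (III.3), (A.5) and $n\ge d$ give

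$$|\alpha^t|\le\tfrac12,\qquad |\beta^t|\le\sqrt d/\log^2d,\qquad L\sqrt{nR'/d^3}\le\tfrac12.$$

Then (A.6) gives the claim at $t+1$. This proves part 1.

Part 2 follows from Lemma A.3(b) at $t=T-1$, since $\|\widehat M\|_*\le\sqrt d$. The bound tends to zero because $T/d\le\log^{-C_0/2}d$.

Corollary III.3 follows by taking $R=r_0T$ and using the symmetrization and rotation reductions. ∎

### D. Truncation and Concentration Lemmas

Let $U_Y$ project onto a leading $r_0$-dimensional left singular space of $Y$, so that $\mathcal T(Y)=U_YY$.

**Lemma A.4 (Strong monotonicity).** For all $Y,Z$ and any resolution of ties,

$$\langle\mathcal T(Y)-\mathcal T(Z),Y-Z\rangle\ge\tfrac12\|U_Y(Y-Z)\|_F^2+\tfrac12\|U_Z(Y-Z)\|_F^2.$$

The same holds with right singular spaces.

*Proof:* We have

$$\|\mathcal T(Y)\|_F^2\ge\|U_ZY\|_F^2=\|\mathcal T(Z)\|_F^2+2\langle\mathcal T(Z),Y-Z\rangle+\|U_Z(Y-Z)\|_F^2.$$

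Exchange $Y$ and $Z$, and add the two inequalities. ∎

**Lemma A.5.** Let $Y=W+\theta G$, where $W$ and $\theta$ are fixed and $G$ is standard Gaussian on a subspace of codimension at most $\ell$. Suppose that $r_0\ge4\ell+4$. For each fixed unit vector $u$, with probability at least $1-e^{-cr_0}$,

$$|U_Yu|^2\ge c\min\big\{1,\ \theta^2r_0^2/\|\mathcal T(Y)\|_F^2\big\}.$$

*Proof:* Let $Y'=(I-uu^\top)Y$. Let $\mathcal V$ be spanned by its right singular vectors with indices $\lceil r_0/2\rceil,\dots,r_0-1$. Write $Y^\top u=z+z'$ with $z\in\mathcal V$ and $z'\perp\mathcal V$, and set $Z=Y-uz^\top$.

Since $Z^\top Z=Y'^\top Y'+z'z'^\top$, the vectors spanning $\mathcal V$ are right singular vectors of $Z$ with unchanged singular values. By interlacing, at most $\lceil r_0/2\rceil$ singular values of $Z$ on $\mathcal V^\perp$ exceed $\sigma_{r_0-1}(Y')$. Some leading $r_0$-dimensional right singular space of $Z$ therefore contains $\mathcal V$.

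For this choice, $\langle\mathcal T(Z),uz^\top\rangle=\langle z',z\rangle=0$. The right-sided Lemma A.4 gives

$$|z|^2/2\le\langle\mathcal T(Y),uz^\top\rangle\le|U_Yu|\,|Yz|.$$

Also, $|Yz|^2=|Y'z|^2+|z|^4\le|z|^2\big(2\|\mathcal T(Y)\|_F^2/r_0+|z|^2\big)$. Consequently,

$$|U_Yu|^2\ge\frac{|z|^2}{8\|\mathcal T(Y)\|_F^2/r_0+4|z|^2}.$$

The vectors $x$ for which $ux^\top$ lies in the support of $G$ form a subspace $\mathcal H$ of codimension at most $\ell$. The projection of $G^\top u$ onto $\mathcal H$ is standard Gaussian and independent of $Y'$. Since $\dim(\mathcal V\cap\mathcal H)\ge r_0/4$, a lower tail bound for a noncentral chi-square variable gives $|z|^2\ge\theta^2r_0/8$ with probability $1-e^{-cr_0}$. ∎

**Lemma A.6.** Suppose that $n\ge d^{2+\delta}$, and let $E=A-\lambda\,m\otimes m$. W.h.p., $\|D\|\lesssim1$, $\|\mathcal X\|\le C\sqrt n$, $\sigma_{\min}(D\mathcal X)\ge c\sqrt n$, and

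$$|\langle Q_1,EQ_2\rangle|\le C\sqrt{rd/n}.$$

The last bound holds for all $r\le d$, whenever each $Q_i$ is either $M_0$ or a unit matrix of rank at most $r$.

*Proof:* It suffices to work in the original model, with $s_i=\langle X_i,m\rangle$. The first two bounds are standard. Condition on $(m,s,y,M_0)$. W.h.p.,

$$\sum_iy_i^2(1+s_i^2)\le Cn,\qquad \Big|\frac1n\sum_iy_i(s_i^2-1)-\lambda\Big|\le\sqrt{d/n}.$$

Fix $Q=am+Q^\perp$ with $Q^\perp\perp m$ and $\|Q\|_F\le2$. The random part of $\langle Q,EQ\rangle$ is

$$\frac{2a}n\sum_iy_is_i\langle X_i,Q^\perp\rangle+\frac1n\sum_iy_i\big(\langle X_i,Q^\perp\rangle^2-\|Q^\perp\|_F^2\big).$$

For $d\le x\le Cd^2$, Bernstein's inequality gives $|\langle Q,EQ\rangle|\le C\sqrt{x/n}$ with probability $1-4e^{-x}$.

The unit matrices of rank at most $r$ have a $1/8$-net of size at most $72^{(d_1+d_2+1)r}$ [18, Lemma 3.1]. Polarization and a union bound give the estimate on the net together with $M_0$. It extends to all such matrices, because each approximation error is a sum of two matrices of rank at most $r$ and norm at most $1/8$.

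The same argument with weights $y_i^2$ and $r=d$ shows that $\mathcal X^*D^2\mathcal X/n$ is within $o(1)$ of its mean given $m$. The eigenvalues of that mean are $\mathbb Ey^2>0$ and $\mathbb E[y^2s^2]>0$. This proves the bound on $\sigma_{\min}(D\mathcal X)$. ∎

### E. Proof of Theorem III.1

Let $g\ge d^{\delta/2}$ be as in (III.2), and set

$$\Delta=\sqrt{r_0d},\qquad Y_t=\sqrt nAM_t,\qquad a_t=\langle M_t,m\rangle,\qquad b_t=\sqrt n\,|a_t|,\qquad b_{-1}=0.$$

Note that $\Delta/\sqrt n=r_0/(gd)$. Lemma A.6 gives, for all $t$,

$$\|Y_t-\lambda\sqrt n\,a_tm\|_{(2r_0)}\le C_1\Delta. \tag{A.7}$$

**Local phase.** If $\operatorname{rank}(B)\le r_0$, expanding $\|\mathcal T(Y)-Y\|_F^2\le\|B-Y\|_F^2$ gives

$$\|\mathcal T(Y)-B\|_F\le2\|Y-B\|_{(2r_0)}.$$

Hence $\operatorname{dist}(M_{t+1},m)\le4C_1\Delta/(\lambda b_t)$. Once $\lambda b_t\ge8C_1\Delta$, we get $|a_{t+1}|\ge7/8$. This persists because $\Delta/\sqrt n\to0$, and (III.1) holds from time $t+2$ onward.

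If the level is lowered to $r$, the next step obeys the same bound and produces an iterate of rank at most $r$. All later steps obey it with $\sqrt{rd}$ in place of $\Delta$.

**Search phase.** It remains to show that $\lambda b_t\ge8C_1\Delta$ for some $t\le t_*:=\lfloor2/\delta\rfloor$. We use Appendices A and B, as well as (A.4) and (A.5), with the constant $T=t_*+2$ and with $w_t=D\mathcal XM_t/\sqrt n$.

Let $\kappa_j=\langle M_j,q_j\rangle\ge0$. Consider the statement

$$\kappa_j\gtrsim1,\qquad b_j\gtrsim g\big(b_{j-1}+\sqrt{d/r_0}\big),\qquad \Delta\|M_j\|_{(k)}\lesssim\sqrt{kd}+b_{j-1}\|m\|_{(k)}\ \text{ for all }k. \tag{I$_j$}$$

The bounds on $M_0$ in Appendix C give (I$_0$), since $\sqrt n/d=g\sqrt{d/r_0}$.

We show that, outside an event of probability $o(1)$, (I$_0$), …, (I$_t$) and $\lambda b_t<8C_1\Delta$ imply (I$_{t+1}$). The number of steps is bounded, so logarithmic losses accumulate only to a power of $\log d$. If the local phase had not begun by time $t_*$, we would obtain $g^{t_*+1}\lesssim b_{t_*}\lesssim d$. This is impossible because $\delta(t_*+1)/2>1$.

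Write $b=b_t$. The hypotheses give $g\sqrt{d/r_0}\lesssim b\lesssim\Delta$, so $r_0\gtrsim g$. For $j\le t$, each $q_j$ is a combination of $M_0,\dots,M_j$ with coefficients $\tilde O(1)$. Together with (A.5), this gives

$$|\alpha^t|\lesssim\frac b{\sqrt n}\lesssim\frac{r_0}{gd},\qquad |\beta_t|\lesssim b,\qquad \sqrt n\,|\alpha^{t-1}|+|P_{t-1}s|+|\beta^{t-1}|\lesssim\frac bg. \tag{A.8}$$

It also shows that every $O\in S_t$ with $\|O\|_F\lesssim\Delta$ satisfies

$$\|O\|_{(k)}\lesssim\sqrt{kd}+(b/g)\|m\|_{(k)}. \tag{A.9}$$

*Step 1: Decomposition of $Y_t$.* Write $w_t=\sum_{j\le t}\theta_jp_j$. Lemma A.6 gives $|\theta_j|\lesssim1$ and $|\theta_t|\ge c\kappa_t\gtrsim1$. Put $\gamma=\theta_t\beta_t$.

Since $Y_t=\mathcal X^*w_t-(\operatorname{tr}D/\sqrt n)M_t$, (A.1) and (A.2) give

$$Y_t=\gamma m+\Big(\sum_{j<t}\theta_j\beta_j\Big)m+\sum_{j\le t}\theta_jG_j+O,\qquad O\in S_t.$$

W.h.p., $\|G_j\|\lesssim\sqrt d$ and $|\langle G_j,m\rangle|+|\langle G_j,M_0\rangle|\lesssim1$. By (A.4), $\|\Pi_tG_j\|_F\lesssim\Delta$. By (A.4) and Lemma A.6, $\|\Pi_tY_t\|_F\lesssim\Delta$. Applying $\Pi_t$ to the display thus gives $\|O\|_F\lesssim\Delta$. From (A.8) and (A.9), we conclude that

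$$\|Y_t-\gamma m\|_{(k)}\lesssim\sqrt{kd}+(b/g)\|m\|_{(k)},\qquad \langle Y_t,m\rangle=\gamma+\tilde O(b/g). \tag{A.10}$$

*Step 2: The size of $\gamma$.* By (A.1),

$$\mathcal XM_t=V+\kappa_t(\zeta_t-P_{t-1}\zeta_t),$$

where $V$ is a function of $\omega_{t-1}$ with $|V|\lesssim\sqrt n$, and $V=0$ if $t=0$. Lemma A.3(a) gives $|\langle DV,s\rangle|/\sqrt n\lesssim b/g$.

By (A.2), (A.3) and (A.8), $\zeta_t$ differs from $\alpha_ts+\sqrt{v_t/v_{t-1}}\,z_t$ by a vector of norm $\tilde O(b/g)$. W.h.p., $|\langle z_t,Ds\rangle|\lesssim\sqrt n$ and $|P_{t-1}z_t|\lesssim1$. In particular, $|P_{t-1}\zeta_t|\lesssim b/g$. Therefore

$$\langle w_t,s\rangle=\frac{\kappa_t\alpha_t}{\sqrt n}\sum_iy_is_i^2+\tilde O(b/g).$$

Moreover, $|a_t-\kappa_t\alpha_t|\le|\alpha^{t-1}|$, and $|\mathcal Xm-s|\le1$ w.h.p. It follows that

$$\langle Y_t,m\rangle=\frac{a_t}{\sqrt n}\sum_iy_i(s_i^2-1)+\tilde O(b/g).$$

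Comparing with (A.10) gives $|\gamma|=(\lambda+o(1))\,b$.

*Step 3: The effect of the new noise.* Let $G$ be the projection of $G_t$ onto $(S_t+\mathbb Rm)^\perp$. Condition on $(m,s,y)$, the seed, the sequence through $\zeta_t$, and $G_t-G$. Then $Y_t=W+\theta_tG$ with $W$ and $\theta_t$ fixed, and $G$ is standard Gaussian on a subspace of codimension at most $T+1$.

Put $\nu=\|\mathcal T(Y_t)\|_F$. By (A.7), $\nu\lesssim\Delta$, and hence $\|\mathcal T(W)\|_F\lesssim\Delta$. W.h.p., $|\langle\mathcal T(W),G\rangle|\lesssim\Delta$ and $\|U_WG\|_F^2\ge\Delta^2/2$. Lemma A.4 gives the first inequality in

$$\Delta^2\lesssim|\langle\mathcal T(Y_t),G\rangle|=\nu\kappa_{t+1}|\langle q_{t+1},G\rangle|\lesssim\nu\kappa_{t+1}\Delta.$$

The equality uses $G\perp S_t$, and the last inequality uses (A.4). Thus $\kappa_{t+1}\gtrsim1$ and $\nu\gtrsim\Delta$. Together with (A.10), this proves the first and third parts of (I$_{t+1}$).

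Let $U=U_{Y_t}$. Since $r_0\gtrsim g$, Lemma A.5 holds simultaneously for all left singular vectors of $m$, w.h.p. Hence

$$\|Um\|_F^2\gtrsim r_0/d. \tag{A.11}$$

*Step 4: Growth of the overlap.* Let $k$ be the number of singular values of $m$ exceeding $\sqrt{gd}/b$, and put $\mu=\|m_{\le k}\|_F$. Then

$$\sqrt{kd}\le b\mu/\sqrt g,\qquad k\lesssim r_0/g,\qquad \sigma_{k+1}(m)\,|\beta^{t-1}|\lesssim\sqrt{d/g}. \tag{A.12}$$

Let $J$ project onto the row space of $m_{\le k}$. We have

$$\gamma(I-U)m_{\le k}=(I-U)Y_tJ-(I-U)(Y_t-\gamma m)J.$$

Here $\|(I-U)Y_t\|\le\nu/\sqrt{r_0}\lesssim\sqrt d$. By (A.10) and (A.12), $\|(I-U)m_{\le k}\|_F\lesssim\mu/\sqrt g$. Consequently $\|Um\|_F\ge\|UmJ\|_F\ge\mu/2$.

Combine this with (A.11) and with $\|m-m_t\|_F=|\alpha^t|\lesssim r_0/(gd)$. We obtain

$$\|Um_t\|_F^2\gtrsim\Gamma:=r_0/d+\mu^2.$$

Now set $Z=Y_t-\gamma m_t$. Lemma A.4 and Step 2 give

$$|\langle\mathcal T(Y_t)-\mathcal T(Z),m_t\rangle|\ge\tfrac12|\gamma|\,\|Um_t\|_F^2\gtrsim b\,\Gamma. \tag{A.13}$$

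Three terms separate the inner product in (A.13) from $\langle\mathcal T(Y_t),m\rangle$. To bound them, note that $\|\mathcal T(Z)\|_F\le\nu+|\gamma|\lesssim\Delta$.

First, (A.8) gives

$$|\langle\mathcal T(Y_t)-\mathcal T(Z),\Pi_tm\rangle|\lesssim\frac{\Delta b}{\sqrt n}=\frac bg\cdot\frac{r_0}d.$$

Second, $Z=(Y_t-\gamma m)+\gamma\Pi_tm$. By (A.9), (A.10) and (A.12),

$$|\langle\mathcal T(Z),m_{\le k}\rangle|\le\|Z\|_{(k)}\,\mu\lesssim b\mu^2/\sqrt g.$$

Third, (A.1) shows that $Z$ is obtained from the formula for $Y_t$ by replacing $H_t$ with $G_t$. The last assertion of Lemma A.3 therefore applies to $\mathcal T(Z)$. Its hypothesis holds by (A.12), and a union bound covers the random choice of $k\le d/2$. It gives

$$|\langle\mathcal T(Z),m_{>k}\rangle|\lesssim\sqrt{r_0}\,\Delta\,\frac bg\,d^{-3/2}+\frac\Delta d\lesssim\frac bg\cdot\frac{r_0}d,$$

where we used $\sqrt{d/r_0}\lesssim b/g$.

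All three terms are $\tilde O(b\Gamma/\sqrt g)$, so they are negligible in (A.13). Thus $|\langle\mathcal T(Y_t),m\rangle|\gtrsim br_0/d$, and

$$b_{t+1}=\frac{\sqrt n}\nu\,|\langle\mathcal T(Y_t),m\rangle|\gtrsim\frac{\sqrt n}\Delta\cdot\frac{r_0}d\,b=gb.$$

Since $b\gtrsim\sqrt{d/r_0}$, this is the remaining part of (I$_{t+1}$). ∎
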